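\documentclass{lmcs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathbb{I}}
\newcommand{\ing}{\mathsf{Ing}\,}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\inc}{\mathsf{in}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\class}[1]{[\![#1]\!]}
\newcommand{\Up}[1]{\mathsf{U}_{#1}}
\newcommand{\Lo}[1]{\mathsf{L}_{#1}}
\newcommand{\band}[1]{\mathsf{B}_{#1}}
\newcommand{\Dpl}{\Delta_{Pl}}
\newcommand{\Dps}{\Delta_{Ps}}

\begin{document}

\title[Completeness without the Lindenbaum Hypothesis]{Coalgebraic Modal Logic for Uncertainty: Completeness without the Lindenbaum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gallardo and Viglizzo proved completeness for the modal logic of an uncertainty polynomial functor under the hypothesis that the deduction system has the Lindenbaum property. We remove this hypothesis for all such functors with nonempty constant spaces. Their axioms and rules alone yield the final coalgebra and are complete for countable sets of premises, even in an uncountable language. One further infinitary rule makes them complete for all sets of premises. We then ask when this rule is needed. If the modal operators have real indices, it is needed exactly when they can be applied to some nontrivial event. If the indices are rational and the identity functor occurs under an uncertainty functor, it is needed exactly when some constant space has uncountably many measurable sets. Finally, unless there is an $\omega_1$-strongly compact cardinal, the rule cannot be replaced by valid sequents whose number of premises is bounded independently of the functor.
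\end{abstract}
\maketitle

\section{Introduction}

A coalgebra for a functor $T$ is a morphism $X\to TX$. Automata, Markov chains and the type spaces of game theory all arise from suitable choices of $T$. When $T$ is assembled from simpler functors, its construction determines a many-sorted modal language for its coalgebras, as R\"o\ss iger showed for set functors \cite{Ros00}. Moss and Viglizzo \cite{MV04} carried this idea to measurable spaces and built final coalgebras from satisfied sets of formulas. Goldblatt \cite{Gol10} supplied deduction systems for that setting.

Gallardo and Viglizzo \cite{GV24} developed the corresponding theory for \emph{uncertainty polynomial functors}. These are built from constants and the identity by products, coproducts and four \emph{uncertainty functors}, which form the spaces of upper probabilities, finitely additive probabilities, plausibility measures and possibility measures. Their main theorem says that a sound deduction system has a final canonical coalgebra and is complete, provided that it is \emph{Lindenbaum}, meaning that every consistent set extends to a maximal one. The rules are infinitary, so this hypothesis is not automatic, and in \cite{GV24} it is verified only for consequence relations that are defined semantically. The theorem therefore leaves open how much can be derived from the listed axioms and rules, that is, in the least deduction system $D_0$.

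Lindenbaum's lemma is known to hold when there are only countably many instances of the infinitary rules. Kozen, Mardare and Panangaden \cite{KMP13} obtained strong completeness for Markovian logics in this way, through the Rasiowa--Sikorski lemma, and general forms of the argument appear in \cite{Gol14,BCL18}. Savi\'c, Doder and Ognjanovi\'c proved strong completeness for countable languages of upper and lower probabilities, including nested ones \cite{SDO17,DSO20}. In other directions, Heifetz and Mongin \cite{HM01} axiomatized the valid formulas of probability logic, and Meier \cite{Mei12} obtained strong completeness by admitting infinitely long formulas. In \cite{GV24} the formulas are finite, but the indices may be real and the constant spaces are arbitrary, so there are usually uncountably many instances of the rules.

We prove the following for every uncertainty polynomial functor $T$ with nonempty constants.
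\begin{enumerate}
\item Every sound deduction system, Lindenbaum or not, has a final canonical coalgebra and is complete for countable sets of premises. Adding one explicit rule to $D_0$ gives a sound system that is complete for all sets of premises (Theorem~\ref{main}).
\item With real indices, $D_0$ is complete for all sets of premises only in degenerate cases, which we list. With rational indices, if the identity occurs under an uncertainty functor, $D_0$ is complete if and only if all constants have countable algebras. Under the same condition on the identity, completeness can only fail by failing for a set of $\aleph_1$ premises (Theorem~\ref{criterion}).
\item An uncountable cardinal $\theta$ is $\omega_1$-strongly compact if and only if, for all $T$, fewer than $\theta$ premises suffice for every valid inference at the sorts formed by uncertainty functors (Theorem~\ref{cardinal}).
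\end{enumerate}
The ``if'' half of the rational case in (2) uses the known countable method. The converse shows that, for these functors, $D_0$ is incomplete whenever that method does not apply. For the remaining functors with rational indices we obtain a criterion when the constants carry $\sigma$-algebras. We give no criterion for arbitrary algebras there, but we show that countability is no longer necessary (Theorem~\ref{example}).

Section~2 recalls the logic. Section~3 contains the completeness theorem, Section~4 determines when $D_0$ suffices, and Section~5 deals with bounds on the number of premises. We work in ZFC.

\section{Preliminaries}

In this section we recall the setting of \cite{GV24}, in a notation that treats the four representations of uncertainty together. We fix the set $\I$ of \emph{indices}, which is either $[0,1]$ or $\mathbb{Q}\cap[0,1]$.

\subsection{Functors and formulas}

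An \emph{uncertainty space} is a set $X$ with an algebra $\Sigma_X$ of \emph{measurable} subsets, and morphisms are measurable maps. The algebra is \emph{trivial} if it equals $\{\emptyset,X\}$. We write $J_m=\{1,\dots,m\}$.

\begin{defi}\label{functors}
The following spaces consist of functions $g:\Sigma_X\to[0,1]$ with $g(\emptyset)=0$ and $g(X)=1$.
\begin{itemize}
\item $\Delta X$ contains the finitely additive ones.
\item $\Delta^*X$ contains the pointwise suprema of nonempty subsets of $\Delta X$.
\item $\Dpl X$ contains those with $g(\bigcap_{i\in J_m}A_i)\le\sum_{\emptyset\ne H\subseteq J_m}(-1)^{|H|+1}g(\bigcup_{i\in H}A_i)$ for all $m\ge1$ and all $A_1,\dots,A_m$.
\item $\Dps X$ contains those with $g(A\cup B)=\max\{g(A),g(B)\}$ for all $A,B$.
\end{itemize}
The letter $F$ always denotes one of these four \emph{uncertainty functors}. The algebra of $FX$ is generated by the sets $\{g\mid g(A)\ge p\}$ and $\{g\mid g(A)\le p\}$ with $p\in\I$, and $(Ff)(g)(A)=g(f^{-1}A)$.
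\end{defi}

\begin{thmC}[\cite{AL85,HP02}]\label{anger}
A function $g:\Sigma_X\to[0,1]$ with $g(\emptyset)=0$ and $g(X)=1$ belongs to $\Delta^*X$ if and only if $k+ng(A)\le\sum_{i=1}^m g(A_i)$ whenever $m,n,k\ge0$ are integers and the sequence $A_1,\dots,A_m$ covers every point of $X$ at least $k$ times and every point of $A$ at least $n+k$ times.
\end{thmC}

An \emph{uncertainty polynomial functor} $T$ is given by an expression built from $Id$ and constant spaces $M$ by $\times$, $+$ and the four functors $F$. \emph{Throughout the paper the constant spaces are nonempty.} The set $\ing T$ of \emph{ingredients} consists of $Id$ and the subexpressions of $T$. It carries a multigraph with the \emph{definite} edges
\[
S_1\times S_2\overset{\pr_j}{\rightsquigarrow}S_j,\qquad S_1+S_2\overset{\inc_j}{\rightsquigarrow}S_j,\qquad Id\overset{\nxt}{\rightsquigarrow}T,
\]
and the edges $FS\overset{(p,q)}{\rightsquigarrow}S$ for $p,q\in\I$.

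\begin{defi}
The formulas $\varphi:S$ of sort $S\in\ing T$ include $\bot$ and are closed under $\to$. Each measurable set and each singleton $A\subseteq M$ is a formula of sort $M$. If $S\overset{\kappa}{\rightsquigarrow}S'$ is definite and $\varphi:S'$, then $[\kappa]\varphi:S$. A formula is \emph{measurable}, written $\varphi::S$, if all sets $A$ occurring in it are measurable. If $FS\in\ing T$ and $\varphi::S$, then $[(p,q)]\varphi:FS$.

In a coalgebra $(X,\alpha)$, a formula $\varphi:S$ denotes a set $\class{\varphi}\subseteq SX$. The connectives are classical, $\class{A}=A$, and
\begin{gather*}
\class{[\pr_j]\varphi}=\pi_j^{-1}\class{\varphi},\qquad
\class{[\inc_j]\varphi}=in_j\class{\varphi}\cup in_{3-j}(S_{3-j}X),\qquad
\class{[\nxt]\varphi}=\alpha^{-1}\class{\varphi},\\
\class{[(p,q)]\varphi}=\{g\mid g(\class{\varphi})\ge p\text{ and }1-g(\class{\varphi}^c)\ge q\}.
\end{gather*}
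We write $\Gamma\models_S\varphi$ if, in every coalgebra, each point of $SX$ satisfying $\Gamma$ satisfies $\varphi$. The formulas satisfied by a point form its \emph{description set}.
\end{defi}

For all four functors we use the abbreviations
\[
\Up{\ge p}\varphi=[(p,0)]\varphi,\qquad \Lo{\ge p}\varphi=[(0,p)]\varphi,\qquad \Up{\le p}\varphi=\Lo{\ge1-p}\neg\varphi .
\]
The last one says that $g(\class{\varphi})\le p$. For $F=\Delta$ the language of \cite{GV24} has a single family of operators $\mathsf{P}_{\ge p}$, and there $[(p,q)]$ stands for $\mathsf{P}_{\ge\max\{p,q\}}$.

\subsection{Deduction systems}

\begin{defi}
The axioms are the well-sorted formulas of the following forms.
\begin{itemize}
\item[(A1)] Boolean tautologies.
\item[(A2)] $\{c\}\to A$ for $c\in A$, and $\{c\}\to\neg A$ for $c\notin A$.
\item[(A3)] $\neg[\kappa]\varphi\to[\kappa]\neg\varphi$ for definite $\kappa$; $\neg[\pr_j]\bot$; $\neg[\nxt]\bot$; and $\neg[\inc_1]\bot\leftrightarrow[\inc_2]\bot$.
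\item[(A4)] At every sort $FS$:
\begin{itemize}
\item[(a)] $\Up{\le p}\varphi\to\neg\Up{\ge q}\varphi$ for $p<q$;
\item[(b)] $\neg\Up{\ge p}\varphi\to\Up{\le p}\varphi$;
\item[(c)] $\Lo{\ge1}(\varphi\to\psi)\to(\Up{\ge p}\varphi\to\Up{\ge p}\psi)$;
\item[(d)] $[(p,q)]\varphi\leftrightarrow(\Up{\ge p}\varphi\land\Lo{\ge q}\varphi)$;
\item[(e)] $\Lo{\ge p}\varphi\leftrightarrow\Up{\le1-p}\neg\varphi$.
\end{itemize}
\item[(A5)] For $\Dpl$ and $\Dps$: $\Up{\le p}\varphi\to\Up{\ge1-p}\neg\varphi$.
\item[(A6)] For $\Dpl$: take indices $p_H$ for $\emptyset\ne H\subseteq J_m$, and put $q=\sum_H(-1)^{|H|+1}p_H$. Let $\chi$ be the conjunction of the formulas $\Up{\le p_H}\bigvee_{i\in H}\varphi_i$ for $|H|$ odd and $\Up{\ge p_H}\bigvee_{i\in H}\varphi_i$ for $|H|$ even. The axiom is $\chi\to\Up{\le\min\{q,1\}}\bigwedge_i\varphi_i$ if $q\ge0$, and $\neg\chi$ if $q<0$.
\item[(A7)] For $\Dps$: $\Up{\le0}\bot$, and $(\Up{\le p}\varphi\land\Up{\le q}\psi)\to\Up{\le\max\{p,q\}}(\varphi\lor\psi)$.
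\end{itemize}
A \emph{$T$-deduction system} is a family of relations $\Gamma\vdash_S\varphi$ closed under the following rules.
\begin{itemize}
\item \underline{Propositional rules:} $\Gamma\vdash\varphi$ if $\varphi$ is an axiom or lies in $\Gamma$; $\{\varphi,\varphi\to\psi\}\vdash\psi$; if $\Gamma\cup\{\varphi\}\vdash\psi$ then $\Gamma\vdash\varphi\to\psi$; and (cut) if $\Gamma\vdash\psi$ for all $\psi\in\Lambda$ and $\Lambda\vdash\varphi$, then $\Gamma\vdash\varphi$.
\item \underline{Box rule:} if $\kappa$ is definite and $\Gamma\vdash\varphi$, then $[\kappa]\Gamma\vdash[\kappa]\varphi$.
\item \underline{Necessitation:} if $\varphi::S$ and $\vdash_S\varphi$, then $\vdash_{FS}\Lo{\ge1}\varphi$.
\item \underline{Constant rule:} $\{\neg\{c\}\mid c\in M\}\vdash_M\bot$.
\item \underline{Archimedean rules:} $\{\Up{\ge q}\varphi\mid q<p\}\vdash\Up{\ge p}\varphi$ and $\{\Lo{\ge q}\varphi\mid q<p\}\vdash\Lo{\ge p}\varphi$.
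\item \underline{Cover rules}, for $\Delta^*$ and $\Delta$: put $\gamma_k=\bigvee_{H\subseteq J_m,|H|=k}\bigwedge_{i\in H}\varphi_i$ and $\chi=\bigwedge_{i\in J_m}\Up{\le p_i}\varphi_i$, and suppose that $\vdash\gamma_k$.
(1) If $n\ge1$ and $\vdash\varphi\to\gamma_{n+k}$, then $\vdash\chi\to\Up{\le p}\varphi$, where $p$ is $(\sum_ip_i-k)/n$ truncated to $[0,1]$.
(2) If $\sum_ip_i<k$, then $\vdash\neg\chi$.
\end{itemize}
\end{defi}

A set is \emph{consistent} if it does not derive $\bot$. It is \emph{maximal} if it is consistent and contains $\varphi$ or $\neg\varphi$ for each $\varphi$ of its sort. A system is \emph{sound} if $\Gamma\vdash\varphi$ implies $\Gamma\models\varphi$, and \emph{complete} if the converse holds for all $\Gamma$. Since $\Gamma\vdash\varphi$ exactly when $\Gamma\cup\{\neg\varphi\}$ is inconsistent, completeness means that every consistent set is satisfiable.

\begin{obs}
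Axiom (A4e) only cancels a double negation under $\Lo{\ge p}$. In \cite{GV24} it is used as a notational identity, and we have made it explicit. For $\Delta$, both (A4d) and (A4e) follow from (A4a)--(A4c) and necessitation. Also, the system in which everything is derivable satisfies all the rules, so in the theorem of \cite{GV24} soundness has to be understood as a hypothesis on the system.
\end{obs}

We use the results of \cite{GV24} only for the semantic relation $\models$.

\begin{thmC}[\cite{GV24}]\label{known}
The relations $\models_S$ form a Lindenbaum $T$-deduction system, whose maximal sets are the description sets. Its canonical coalgebra $(Z,\zeta)$ is final, and the measurable subsets of $Z$ are the sets $\class{\varphi}$ with $\varphi::Id$. If $f$ is a coalgebra morphism, then $z$ and $(Sf)(z)$ have the same description set.
\end{thmC}

Some consequences will be used without comment. The map $\zeta$ is an isomorphism, by Lambek's lemma. Every satisfiable set of sort $S$ is satisfied in $SZ$. By induction on $S$, the measurable subsets of $SZ$ are the sets $\class{\varphi}$ with $\varphi::S$. Each ingredient preserves nonemptiness, so there is a one-point coalgebra, and every $SZ$ is nonempty.

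An intersection of deduction systems is a deduction system. Hence there is a least one, $D_0$, and it is sound. From now on $\vdash$, ``consistent'' and ``theorem'' refer to $D_0$, and $\class{\varphi}$ is computed in $Z$.

\section{Canonical coalgebras and completeness for all sound systems}

The aim of this section is to build models from sets that are only finitely consistent and that respect only some instances of the infinitary rules. We will see that, once the constant rule is respected, each formula depends on finitely many such instances.

\begin{defi}
A set $x$ of formulas of sort $S$ is \emph{coherent} if its finite subsets are consistent and it contains $\varphi$ or $\neg\varphi$ for every $\varphi:S$.
\end{defi}

By Zorn's lemma, a set whose finite subsets are consistent has a coherent extension. A coherent set contains the consequences of its finite subsets, so it contains the theorems and respects the Boolean connectives.

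\begin{lem}\label{definite}
Let $x$ be coherent of sort $S$ and let $S\overset{\kappa}{\rightsquigarrow}S'$ be definite. If $[\kappa]\bot\notin x$, then $[\kappa]^-x=\{\varphi\mid[\kappa]\varphi\in x\}$ is coherent. Otherwise $x$ contains every formula $[\kappa]\varphi$. The first case holds for $\pr_j$, for $\nxt$, and for exactly one of $\inc_1,\inc_2$.
\end{lem}
\begin{proof}
By the box rule, a finite inconsistent subset of $[\kappa]^-x$ would put $[\kappa]\bot$ in $x$. The same rule gives $[\kappa]\bot\vdash[\kappa]\varphi$. The remaining claims follow from (A3).
\end{proof}

\begin{defi}
Let $w=\kappa_1\cdots\kappa_n$, $n\ge0$, be a path of definite edges from $S$ to $S'$, and write $[w]=[\kappa_1]\cdots[\kappa_n]$. Let $\Lambda\vdash_{S'}\chi$ be the constant rule, or an instance of an Archimedean rule with $p>0$. Then the pair $([w]\Lambda,[w]\chi)$ is a \emph{constant} or \emph{Archimedean demand} of sort $S$, respectively.

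A \emph{witness} for a demand $(\Lambda,\chi)$ is a formula $\psi\to\chi$ with $\psi\in\Lambda$. A set \emph{meets} the demand if it contains a witness for it.
\end{defi}

Every demand $(\Lambda,\chi)$ satisfies $\Lambda\ne\emptyset$ and, by the box rule, $\Lambda\vdash\chi$. A coherent set $x$ meets it if and only if $\Lambda\subseteq x$ implies $\chi\in x$. In particular, when $[\kappa]^-x$ is coherent, it meets $(\Lambda,\chi)$ if and only if $x$ meets $([\kappa]\Lambda,[\kappa]\chi)$. There are only countably many constant demands, however large the constant spaces are.

To each formula $\chi$ we attach a finite set $d(\chi)$ of demands of the same sort:
\begin{itemize}
\item $d(\bot)=d(A)=\emptyset$ and $d(\varphi\to\psi)=d(\varphi)\cup d(\psi)$;
\item $d([\kappa]\varphi)=\{([\kappa]\Lambda,[\kappa]\psi)\mid(\Lambda,\psi)\in d(\varphi)\}$ for definite $\kappa$;
\item $d([(p,q)]\varphi)$ consists of the Archimedean instances with conclusions $\Up{\ge p}\varphi$ and $\Lo{\ge q}\varphi$, omitting any whose index is $0$. (For $\Delta$, read $\mathsf{P}_{\ge p}$ as $[(p,0)]$.)
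\end{itemize}

The next lemma is the usual Henkin or Rasiowa--Sikorski argument; compare \cite{KMP13,Gol14}.

\begin{lem}\label{henkin}
If $\Gamma$ is consistent, then every demand of its sort has a witness that is consistent with $\Gamma$. Hence, given countably many such demands, $\Gamma$ has a coherent extension meeting all of them.
\end{lem}
\begin{proof}
If $\Gamma$ refutes every witness for $(\Lambda,\chi)$, it derives $\neg\chi$ and every member of $\Lambda$. By cut it is then inconsistent. For the second claim, add witnesses one at a time. The finite subsets of the resulting union are consistent, so it has a coherent extension.
\end{proof}

The canonical measures of \cite{GV24} are defined on maximal sets, using the Lindenbaum property. We now check that the calculation needs only coherence, together with provability of the relevant valid formulas.

\begin{lem}\label{measure}
Let $x$ be coherent of sort $FS$. Let $\Phi$ be a set of measurable formulas of sort $S$ that contains $\bot$ and is closed under $\to$, and suppose that its valid members are theorems. Put $\Sigma_\Phi=\{\class{\varphi}\mid\varphi\in\Phi\}$. Then
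\[
g_x(\class{\varphi})=\sup\{p\in\I\mid\Up{\ge p}\varphi\in x\}
\]
defines an element of $F(SZ,\Sigma_\Phi)$. If $\varphi\in\Phi$ and $x$ meets the demands in $d([(p,q)]\varphi)$, then
\[
[(p,q)]\varphi\in x\iff g_x(\class{\varphi})\ge p\text{ and }1-g_x(\class{\varphi}^c)\ge q .
\]
\end{lem}
\begin{proof}
The Archimedean rules with $p=0$ show that $\Up{\ge0}\varphi$, $\Lo{\ge0}\varphi$ and $\Up{\le1}\varphi$ are theorems. Write $v(\varphi)$ for the supremum in the statement. Axioms (A4a) and (A4b) give
\begin{equation}\label{chain}
\begin{aligned}
v(\varphi)>p&\ \Longrightarrow\ \Up{\ge p}\varphi\in x\ \Longrightarrow\ v(\varphi)\ge p,\\
v(\varphi)<p&\ \Longrightarrow\ \Up{\le p}\varphi\in x\ \Longrightarrow\ v(\varphi)\le p.
\end{aligned}
\end{equation}
So there are indices $p$ arbitrarily close to $v(\varphi)$ with $\Up{\le p}\varphi\in x$, and likewise with $\Up{\ge p}\varphi\in x$. This includes the cases $v(\varphi)=1$ and $v(\varphi)=0$.

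If $\varphi,\psi\in\Phi$ and $\class{\varphi}\subseteq\class{\psi}$, then $\vdash\varphi\to\psi$, so $v(\varphi)\le v(\psi)$ by necessitation and (A4c). Thus $g_x$ is well defined and monotone. Necessitation applied to $\neg\bot$ gives $\vdash\Up{\le0}\bot$, so $v(\bot)=0$. For $\Dpl$ and $\Dps$, (A5) then gives $v(\top)=1$. For $\Delta^*$ and $\Delta$, cover rule (2) with $m=k=1$ gives $\vdash\neg\Up{\le p}\top$ for $p<1$, and again $v(\top)=1$. We verify the remaining condition for each functor.

\emph{Case $\Delta^*$.} Suppose that $\class{\varphi_1},\dots,\class{\varphi_m}$ and $\class{\varphi}$ satisfy the covering condition of Theorem~\ref{anger}, but $\sum_iv(\varphi_i)<k+nv(\varphi)$. The formulas $\gamma_k$ and $\varphi\to\gamma_{n+k}$ are valid members of $\Phi$, hence theorems. Choose $p_i$ with $\Up{\le p_i}\varphi_i\in x$ and $\sum_ip_i<k+nv(\varphi)$. Cover rule (2) forces $\sum_ip_i\ge k$. Then $n\ge1$, and $p=(\sum_ip_i-k)/n$ satisfies $0\le p<v(\varphi)$. Cover rule (1) gives $\Up{\le p}\varphi\in x$, contrary to \eqref{chain}.

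\emph{Case $\Delta$.} The previous argument shows that $g_x$ is an upper probability, so it dominates a probability $\mu$. Here $\Up{\ge p}=\Lo{\ge p}$, so (A4e) and \eqref{chain} give $g_x(A)+g_x(A^c)\le1$ for all $A\in\Sigma_\Phi$. Hence $g_x=\mu$.

\emph{Case $\Dpl$.} If the inequality of Definition~\ref{functors} fails for $\class{\varphi_1},\dots,\class{\varphi_m}$, we can choose the indices $p_H$ in (A6) so that $\chi\in x$ and $q<v(\bigwedge_i\varphi_i)$. That axiom then gives $q\ge0$ and $\Up{\le q}\bigwedge_i\varphi_i\in x$, contrary to \eqref{chain}.

\emph{Case $\Dps$.} Monotonicity gives $\max\{v(\varphi),v(\psi)\}\le v(\varphi\lor\psi)$. An index strictly between these numbers would contradict (A7) and \eqref{chain}.

For the last claim, the implication from left to right follows from (A4d), (A4e) and \eqref{chain}. Assume the right side. By \eqref{chain} and (A4e), $x$ contains $\Up{\ge p'}\varphi$ for all $p'<p$ and $\Lo{\ge q'}\varphi$ for all $q'<q$. Since it meets the demands in $d([(p,q)]\varphi)$, it contains $\Up{\ge p}\varphi$ and $\Lo{\ge q}\varphi$. Now apply (A4d).
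\end{proof}

We discharge the hypothesis on $\Phi$ by induction on modal depth, a standard method in coalgebraic logic (see \cite{CP07}).

\begin{lem}\label{weak}
Every consistent formula is satisfiable. Equivalently, every valid formula is a theorem.
\end{lem}
\begin{proof}
Let $\chi$ be consistent. We use induction on the nesting depth of all modal operators in $\chi$, for all sorts at once. By Lemma~\ref{henkin}, take a coherent $x\ni\chi$ that meets the constant demands and those in $d(\chi)$.

If the sort is $M$, then $\{c\}\in x$ for some $c$, and by (A2) $x$ is the description set of $c$. At any other sort, a consistent formula of depth $0$ is a tautology, and $SZ\ne\emptyset$. So let $\chi$ be a Boolean combination of finitely many modal formulas, which we call its \emph{components}. It suffices to find a point that satisfies exactly the components lying in $x$.

Suppose that the sort is a product, a coproduct or $Id$. For each outgoing edge $\kappa$ with $[\kappa]\bot\notin x$, form the conjunction of those formulas $\varphi$ and $\neg\varphi$ that lie in $[\kappa]^-x$, where $[\kappa]\varphi$ ranges over the components. It is consistent by Lemma~\ref{definite} and has smaller depth, so some point $z_\kappa$ satisfies it. The required point is $(z_{\pr_1},z_{\pr_2})$, $in_j(z_{\inc_j})$ or $\zeta^{-1}(z_{\nxt})$, respectively.

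Suppose that the sort is $FS$. Let $\Phi$ consist of the Boolean combinations of the formulas $\varphi$ for which some $[(p,q)]\varphi$ is a component. By the induction hypothesis Lemma~\ref{measure} applies, and it gives $g_x$ on the finite algebra $\Sigma_\Phi$. Choose a point in each atom of $\Sigma_\Phi$, and let $f:(SZ,\Sigma_\Phi)\to SZ$ send each atom to its chosen point. Then $f$ is measurable and $f^{-1}A=A$ for $A\in\Sigma_\Phi$. So $(Ff)(g_x)\in FSZ$ extends $g_x$, and by Lemma~\ref{measure} it is the required point.
\end{proof}

We may now take $\Phi$ to be the set of all measurable formulas. Thus \emph{every} coherent set $x$ of sort $FS$ determines an element $g_x\in FSZ$.

\begin{lem}\label{realization}
Let $x$ be a coherent set of sort $S$ that meets all constant demands. There is $z\in SZ$ such that, whenever $x$ meets the demands in $d(\chi)$, the point $z$ satisfies $\chi$ if and only if $\chi\in x$. In particular, a coherent set that meets all demands is a description set.
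\end{lem}
\begin{proof}
Let $Y_S$ be the collection of coherent sets of sort $S$ that meet all constant demands. If $x\in Y_S$, $S\overset{\kappa}{\rightsquigarrow}S'$ is definite and $[\kappa]\bot\notin x$, then $[\kappa]^-x\in Y_{S'}$. Give $Y_{Id}$ the algebra of all its subsets. Let $E=Y_{Id}+Z$, with inclusion $\iota:Z\to E$. Define functions $r_S:Y_S\to SE$ by recursion on the expression $S$:
\begin{itemize}
\item $r_{Id}$ is the inclusion of $Y_{Id}$ in $E$;
\item $r_M(x)$ is the element $c$ with $\{c\}\in x$, which is unique by (A2);
\item $r_{S_1\times S_2}(x)=(r_{S_1}([\pr_1]^-x),r_{S_2}([\pr_2]^-x))$;
\item $r_{S_1+S_2}(x)=in_j(r_{S_j}([\inc_j]^-x))$, where $[\inc_j]\bot\notin x$;
\item $r_{FS}(x)=(FS\iota)(g_x)$.
\end{itemize}
Define $\varepsilon:E\to TE$ by $\varepsilon(x)=r_T([\nxt]^-x)$ on $Y_{Id}$ and by $T\iota\circ\zeta$ on $Z$. This map is measurable, because all subsets of $Y_{Id}$ are. It makes $\iota$ a coalgebra morphism.

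We claim that if $x\in Y_S$ meets the demands in $d(\chi)$, then $r_S(x)$ satisfies $\chi$ in $(E,\varepsilon)$ if and only if $\chi\in x$. We use induction on $\chi$. The Boolean cases follow from coherence, and the case $A$ from (A2). For $[\kappa]\varphi$ with $\kappa$ definite and $[\kappa]\bot\notin x$, apply the induction hypothesis to $[\kappa]^-x$, which meets the demands in $d(\varphi)$. If $[\inc_j]\bot\in x$, then $[\inc_j]\varphi$ lies in $x$ and holds at $r_S(x)$, since that point is in the other summand. Finally, $r_{FS}(x)$ has the same description set as $g_x$ by Theorem~\ref{known}, so the case $[(p,q)]\varphi$ is Lemma~\ref{measure}.

Now take for $z$ a point of $SZ$ with the same description set as $r_S(x)$.
\end{proof}

\begin{defi}
A \emph{witness set} of sort $S$ is obtained by choosing one witness for each demand of sort $S$. We let $D_1$ be the least $T$-deduction system closed under the following rule.
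\begin{itemize}
\item \underline{Witness rule:} if $\Gamma\cup W\vdash_S\varphi$ for every witness set $W$ of sort $S$, then $\Gamma\vdash_S\varphi$.
\end{itemize}
\end{defi}

The rule applies all instances of the infinitary rules simultaneously. It plays the part that distributive laws play in infinitary languages such as that of \cite{Mei12}, while keeping the formulas finite.

\begin{thm}[Completeness]\label{main}
Let $T$ be an uncertainty polynomial functor with nonempty constants, let the indices be real or rational, and let $D$ be any sound $T$-deduction system, for instance $D_0$.
\begin{enumerate}
\item The maximal sets of $D$ are exactly the description sets. Hence the canonical coalgebra of $D$ is well defined and final.
\item For every countable $\Gamma$, we have $\Gamma\models_S\varphi$ if and only if $\Gamma\vdash^D_S\varphi$.
\item For every $\Gamma$, we have $\Gamma\models_S\varphi$ if and only if, for each witness set $W$, some finite subset of $\Gamma\cup W$ derives $\varphi$ in $D_0$.
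\item $D_1$ is sound and complete. Moreover, $D$ is complete if and only if it is Lindenbaum, if and only if it is closed under the witness rule.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Description sets are maximal because $D$ is sound. Conversely, let $x$ be maximal for $D$. Since $D$ contains $D_0$, the set $x$ is coherent. It meets each demand $(\Lambda,\chi)$, because $\Lambda\cup\{\neg\chi\}$ is inconsistent. By Lemma~\ref{realization} it is a description set. The canonical coalgebra of \cite{GV24} is defined from the collections of maximal sets alone, so for $D$ it is the coalgebra $(Z,\zeta)$ of Theorem~\ref{known}.

(2) One direction is soundness. If $\Gamma\not\vdash^D\varphi$, then $\Gamma'=\Gamma\cup\{\neg\varphi\}$ is consistent in $D_0$. By Lemma~\ref{henkin} it has a coherent extension that meets the constant demands and the countably many demands in $\bigcup_{\chi\in\Gamma'}d(\chi)$. By Lemma~\ref{realization}, $\Gamma'$ is satisfiable.

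(3) Suppose that no finite subset of $\Gamma\cup W$ derives $\varphi$. Then $\Gamma\cup W\cup\{\neg\varphi\}$ has a coherent extension, which is a description set by Lemma~\ref{realization}. So $\Gamma\not\models\varphi$. For the converse, every description set meets all demands and therefore contains a witness set. Thus $\models$ is closed under the witness rule, and the claim follows from the soundness of $D_0$.

(4) As $\models$ is closed under the witness rule, $D_1$ is sound. By (3), every system closed under that rule is complete. By (1), $D$ is complete if it is Lindenbaum. Finally, if $D$ is complete it equals $\models$, which has both properties.
\end{proof}

\section{Functors for which the least system is complete}

We now ask when $D_0=D_1$. By Theorem~\ref{main}, this is the same as asking when the axioms and rules of \cite{GV24} generate a Lindenbaum system.

\subsection{Consistent sets without models}

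\begin{lem}\label{bounded}
Let $\theta$ be a regular uncountable cardinal. At sorts of the form $FS$, let $\Gamma\models^\theta\varphi$ mean that $\Gamma_0\models\varphi$ for some $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|<\theta$. At the other sorts, let $\models^\theta$ be $\models$. Then $\models^\theta$ is a $T$-deduction system.

Consequently, a set of sort $FS$ is consistent if and only if all its countable subsets are satisfiable.
\end{lem}
\begin{proof}
Cut holds because $\theta$ is regular, and the other propositional rules are immediate. Necessitation and the cover rules involve only empty sets of premises. The conclusions of the box and constant rules are never of a sort $FS$, and $\models^\theta$ is contained in $\models$, so these rules hold. In an Archimedean rule, the premises with rational $q$ already entail the conclusion.

Taking $\theta=\aleph_1$, we see that an inconsistent set of sort $FS$ has an unsatisfiable countable subset. The converse is Theorem~\ref{main}(2).
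\end{proof}

For an ultrafilter $u$ of $\Sigma_X$, let $\delta_u$ be its indicator function. For a point $a$, let $\delta_a$ be the Dirac measure. These belong to $FX$ for every $F$. Their countable convex combinations belong to $\Delta X$, which is contained in $\Delta^*X$ and in $\Dpl X$. A function $\sup_ic_i\delta_{u_i}$, with $c_i\ge0$ and $\sup_ic_i=1$, belongs to $\Dps X$.

\begin{defi}
A space is \emph{wide} if it has measurable sets $A_\alpha$, $\alpha<\omega_1$, none of which is covered by finitely many of the others. It is \emph{long} if it has measurable sets $A_\alpha$, $\alpha<\omega_1$, none of which is covered by finitely many earlier ones.
\end{defi}

For $n\ge0$ let $\band{n}\varphi$ abbreviate $\Up{\le2^{-n}}\varphi\land\neg\Up{\le2^{-n-1}}\varphi$. It says that $g(\class{\varphi})\in(2^{-n-1},2^{-n}]$.

\begin{lem}\label{wide}
If $FS\in\ing T$ and $SZ$ is wide, there is a consistent unsatisfiable set of $\aleph_1$ formulas of sort $FS$.
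\end{lem}
\begin{proof}
Let the sets $A_\alpha=\class{\varphi_\alpha}$ show that $SZ$ is wide, and put
\[
\Gamma=\{\neg\Up{\le0}\varphi_\alpha\mid\alpha<\omega_1\}\cup\{\neg(\band{n}\varphi_\alpha\land\band{n}\varphi_\beta)\mid\alpha\ne\beta,\ n<\omega\}.
\]
A point satisfying $\Gamma$ would define an injection of $\omega_1$ into $\omega$, so there is none.

For each $\alpha$, choose an ultrafilter $u_\alpha$ that contains $A_\alpha$ and no other $A_\beta$. A countable subset of $\Gamma$ mentions only ordinals from some sequence $\alpha_0,\alpha_1,\dots$ without repetitions. It is satisfied by $\sup_n2^{-n}\delta_{u_{\alpha_n}}$ if $F=\Dps$, and by $\sum_n2^{-n-1}\delta_{u_{\alpha_n}}$ otherwise. By Lemma~\ref{bounded}, $\Gamma$ is consistent.
\end{proof}

The next lemma shows that uncertainty functors produce a wide space from any uncountable algebra. The recursion in its proof adapts a known way of finding discrete subspaces in the square of a compact space; compare \cite{JS08}.

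\begin{lem}\label{growth}
Let $X$ and $Y$ be uncertainty spaces, with $\Sigma_X$ uncountable.
\begin{enumerate}
\item $\Delta X$, $\Delta^*X$ and $\Dpl X$ are wide.
\item $\Dps X$ is long.
\item If $Y$ is long, then $\Dps Y$ is wide.
\end{enumerate}
\end{lem}
\begin{proof}
We use the following fact. If $\mathcal{C}$ is a subalgebra of $\Sigma_X$ and $A\in\Sigma_X\setminus\mathcal{C}$, there are ultrafilters $u\ni A$ and $v\ni A^c$ that agree on $\mathcal{C}$. Indeed, since $A\notin\mathcal{C}$, the members of $\mathcal{C}$ that include $A$ or include $A^c$ generate a proper filter of $\mathcal{C}$. Extend it to an ultrafilter of $\mathcal{C}$. Every member of this ultrafilter meets both $A$ and $A^c$, so it has the two required extensions.

(1) It suffices to find a rational $q$, sets $A_\alpha$ and probabilities $\mu_\alpha$, for $\alpha<\omega_1$, such that
\begin{equation}\label{diagonal}
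\mu_\alpha(A_\beta)=q\iff\alpha=\beta .
\end{equation}
The sets $\{g\mid g(A_\alpha)=q\}$ then show that each of the three spaces is wide.

Suppose first that there are ultrafilters $u_1,u_2,\dots$ such that every nonempty measurable set belongs to one of them. Then $\mu=\sum_{n\ge1}2\cdot3^{-n}\delta_{u_n}$ is injective on $\Sigma_X$, because ternary expansions with digits $0$ and $2$ are unique. Uncountably many measurable sets lie outside $u_1$. So there are a rational $q>0$ and distinct sets $A_\alpha\notin u_1$ with $\mu(A_\alpha)\ge q$. Put $t_\alpha=q/\mu(A_\alpha)$ and $\mu_\alpha=t_\alpha\mu+(1-t_\alpha)\delta_{u_1}$. Then $\mu_\alpha(A_\beta)=q\mu(A_\beta)/\mu(A_\alpha)$, which gives \eqref{diagonal}.

Otherwise, we choose $A_\alpha,u_\alpha,v_\alpha$ recursively. Let $\mathcal{C}_\alpha$ be the countable algebra generated by the sets $A_\beta$ with $\beta<\alpha$. Take a countable collection of ultrafilters that includes all earlier $u_\beta,v_\beta$ and, for each nonempty member of $\mathcal{C}_\alpha$, an ultrafilter containing it. Some nonempty measurable $A_\alpha$ belongs to none of them. In particular $A_\alpha\notin\mathcal{C}_\alpha$, so there are $u_\alpha\ni A_\alpha$ and $v_\alpha\ni A_\alpha^c$ that agree on $\mathcal{C}_\alpha$. Put $\mu_\alpha=(\delta_{u_\alpha}+\delta_{v_\alpha})/2$. Then $\mu_\alpha(A_\beta)$ is $0$ for $\beta>\alpha$, is $0$ or $1$ for $\beta<\alpha$, and is $1/2$ for $\beta=\alpha$. This gives \eqref{diagonal} with $q=1/2$.

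(2) Recursively choose $A_\alpha$ outside the algebra $\mathcal{C}_\alpha$ generated by the earlier sets, and choose $u_\alpha\ni A_\alpha$ and $v_\alpha\ni A_\alpha^c$ that agree on $\mathcal{C}_\alpha$. Let $E_\alpha=\{g\mid g(A_\alpha)=g(A_\alpha^c)=1\}$. The possibility measure $\max\{\delta_{u_\alpha},\delta_{v_\alpha}\}$ lies in $E_\alpha$ and in no $E_\beta$ with $\beta<\alpha$.

(3) Let the sets $B_\alpha$ show that $Y$ is long. Choose an ultrafilter $w_\alpha$ that contains $B_\alpha$ and no earlier $B_\beta$, and put $h_\alpha=\sup_{\gamma>\alpha}\delta_{w_\gamma}$. Then $h_\alpha(B_\beta)$ is $0$ for $\beta\le\alpha$ and $1$ for $\beta>\alpha$. Thus $h_\alpha$ lies in $\{h\mid h(B_\beta)=0,\ h(B_{\beta+1})=1\}$ exactly when $\alpha=\beta$.
\end{proof}

\subsection{The criterion}

Write $X\preceq Y$ if there is a function $e:X\to Y$ such that every measurable subset of $X$ is the preimage under $e$ of a measurable subset of $Y$. This relation is reflexive and transitive. Taking preimages shows that each of the following properties passes from $X$ to $Y$: having a nontrivial algebra, having an uncountable algebra, being long, and being wide.

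\begin{lem}\label{transfer}
If there is a path from $S$ to $S'$ in the multigraph of ingredients, then $S'Z\preceq SZ$.
\end{lem}
\begin{proof}
It suffices to treat a single edge. For $\pr_j$, let $e$ fix the other coordinate at an arbitrary point. For $\inc_j$, take $e=in_j$, and for $\nxt$, take $e=\zeta^{-1}$. For an edge out of $FS'$, take $e(a)=\delta_a$, so that $A=e^{-1}\{g\mid g(A)\ge1\}$.
\end{proof}

\begin{defi}
An ingredient is \emph{measured} if, for some $FS\in\ing T$, it can be reached from $S$ by a possibly empty path. The functor $T$ is \emph{recursive} if $Id$ occurs in it within the scope of an uncertainty functor.
\end{defi}

If $T$ is recursive, as the functors for Markov chains and type spaces are, then all its ingredients are measured. Otherwise the measured ingredients are the subexpressions that occur within the scope of an uncertainty functor.

\begin{thm}\label{criterion}
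Let $T$ be an uncertainty polynomial functor with nonempty constants.
\begin{enumerate}
\item With real indices, $D_0$ is complete if and only if no coproduct is measured and every measured constant has the trivial algebra.
\item With rational indices, $D_0$ is complete if every measured constant has a countable algebra. The converse holds if $T$ is recursive, and also if the algebras of the measured constants are $\sigma$-algebras.
\item With either choice of indices, if $T$ is recursive and $D_0$ is incomplete, then some consistent set of $\aleph_1$ formulas is unsatisfiable.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Assume the condition. By induction on formulas, every measurable formula of a measured sort is valid or unsatisfiable. So is every formula $\Up{\ge p}\varphi$ or $\Lo{\ge p}\varphi$. An Archimedean instance with $p>0$ therefore has a valid conclusion or an unsatisfiable premise, and in both cases it has a valid witness. The definite boxes are monotone, so every Archimedean demand has a valid witness. By Lemma~\ref{weak}, all coherent sets meet these demands. Only the countably many constant demands remain, and Lemmas~\ref{henkin} and~\ref{realization} give completeness.

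If the condition fails, then $S'Z$ has a nontrivial algebra for some measured $S'$. By Lemma~\ref{transfer} there are $FS\in\ing T$, $\varphi::S$ and points $a\in\class{\varphi}$, $b\notin\class{\varphi}$. The set
\[
\{\neg(\Up{\ge r}\varphi\land\Up{\le r}\varphi)\mid r\in[0,1]\}
\]
is unsatisfiable. A countable subset omits the formula for some $r$. It is then satisfied by $\max\{r\delta_a,\delta_b\}$ if $F=\Dps$, and by $r\delta_a+(1-r)\delta_b$ otherwise. By Lemma~\ref{bounded} the whole set is consistent.

(2) If the measured constants have countable algebras, there are countably many measurable formulas of measured sorts. Hence there are countably many demands, and Lemmas~\ref{henkin} and~\ref{realization} give completeness.

Now let $M$ be a measured constant with an uncountable algebra. By Lemma~\ref{wide}, it suffices to find $FS\in\ing T$ with $SZ$ wide.

Suppose that $T$ is recursive, and choose $FS\in\ing T$ with $Id$ occurring in $S$. Every ingredient can be reached from $S$, by passing through $Id$ and $T$. So Lemma~\ref{transfer} gives
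\begin{equation}\label{loop}
S'Z\preceq SZ\text{ for all }S'\in\ing T,\qquad\text{and in particular}\qquad FSZ\preceq SZ .
\end{equation}
Thus $SZ$ has an uncountable algebra. If $F\ne\Dps$, then $FSZ$ is wide by Lemma~\ref{growth}(1), and so is $SZ$ by \eqref{loop}. If $F=\Dps$, then $FSZ$ is long by Lemma~\ref{growth}(2), so $SZ$ is long. By Lemma~\ref{growth}(3) $FSZ$ is wide, and so again is $SZ$.

Suppose instead that $\Sigma_M$ is a $\sigma$-algebra. Being infinite, it contains disjoint nonempty sets $C_0,C_1,\dots$. Take infinite sets $N_\alpha\subseteq\omega$, $\alpha<\omega_1$, with pairwise finite intersections. The sets $\bigcup_{n\in N_\alpha}C_n$ show that $M$ is wide. Since $M$ is measured, Lemma~\ref{transfer} gives the required $S$.

(3) For rational indices this was shown in the proof of (2). For real indices, take $FS$ as in \eqref{loop}. By (1) and \eqref{loop}, $SZ$ has a nontrivial measurable set $A$. The sets $\{g\mid g(A)=r\}$, $r\in[0,1]$, are measurable, nonempty and disjoint. Hence $FSZ$ is wide, so is $SZ$, and Lemma~\ref{wide} applies.
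\end{proof}

\begin{exa}
The functor $\Delta^*(Id\times M)$ worked out in \cite{GV24} has a constant with four measurable sets. Its least system is complete with rational indices and incomplete with real ones. If $M$ is replaced by the Borel unit interval, the least system is incomplete with either choice. Each of these failures occurs for $\aleph_1$ premises, so the countability bound in Theorem~\ref{main}(2) is optimal.
\end{exa}

\subsection{An uncountable algebra with a complete least system}

The converse in Theorem~\ref{criterion}(2) needs some hypothesis. We show this with a diagonal construction in the style of a Bernstein set. Let $\mathfrak{c}=2^{\aleph_0}$.

\begin{thm}\label{example}
With rational indices, there is a space $M$ with $|\Sigma_M|=\mathfrak{c}$ such that $D_0$ is complete for $T=\Dps M$.
\end{thm}
\begin{proof}
Here $\I=\mathbb{Q}\cap[0,1]$.

\emph{Step 1: the space.} A \emph{test} consists of a countable set $C\subseteq[0,1]$ and continuous maps $f_n:2^\omega\to[0,1]$, $n<\omega$, each of which takes every value outside $C$ at most once. List the tests in order type $\mathfrak{c}$. We recursively choose $b_\xi\in2^\omega$ and $t_\xi\in[0,1]$. For the test number $\xi$, choose $b_\xi$ so that $R_\xi=\{f_n(b_\xi)\mid n<\omega\}\setminus C$ contains no $t_\eta$ with $\eta<\xi$. This excludes fewer than $\mathfrak{c}$ points of $2^\omega$. Then choose $t_\xi$ outside $\bigcup_{\eta\le\xi}R_\eta$ and different from all earlier $t_\eta$.

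Put $P=\I\cup\{t_\xi\mid\xi<\mathfrak{c}\}$. For every test there is then a point $b$ with
\begin{equation}\label{avoid}
f_n(b)\notin P\setminus(C\cup\I)\quad\text{for all }n.
\end{equation}
Let $M=[0,1)$, with the algebra of finite unions of intervals $[s,t)$ with $s,t\in P$.

\emph{Step 2: the demands of sort $T$.} Let $K$ be the compact Stone space of coherent sets of sort $T$, with basic clopen sets $\{x\mid\chi\in x\}$. For $x\in K$ and $q\in\I$ put
\[
N_{<q}(x)=\{A\mid\Up{\ge q}A\notin x\}\quad(q>0),\qquad N_{\le q}(x)=\{A\mid\Up{\le q}A\in x\}\quad(q<1).
\]
By Lemma~\ref{weak}, $x$ contains all valid formulas. So these families are ideals of $\Sigma_M$ that increase with $q$. For the same reason, $x$ meets all demands if and only if the following hold for all $A\in\Sigma_M$ and all $q$:
\begin{itemize}
\item[(i)] if $A\in N_{<q}(x)$, then $A\in N_{<p}(x)$ for some $p<q$;
\item[(ii)] if $A\notin N_{\le q}(x)$, then $A\notin N_{\le p}(x)$ for some $p>q$.
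\end{itemize}
Each instance of (i) or (ii) says that $x$ meets one demand. Since the families are increasing ideals, it is enough to check the instances in which $A$ is an interval.

For each $N$ among the $N_{<q}$ and $N_{\le q}$, and each rational $r\in(0,1)$, define
\begin{align*}
c^+_{N,r}(x)&=\sup\{t\in\I\mid t\ge r,\ [r,t)\in N(x)\},\\
c^-_{N,r}(x)&=\inf\{s\in\I\mid s\le r,\ [s,r)\in N(x)\}.
\end{align*}
These functions are continuous on $K$, because each condition $A\in N(x)$ is clopen and $N(x)$ is closed downwards. Enumerate them as $c_0,c_1,\dots$.

\emph{Step 3: a tree of extensions.} Let $\Gamma$ be consistent of sort $T$. We construct consistent extensions $\Gamma_\sigma$ of $\Gamma$, for $\sigma\in2^{<\omega}$, increasing along branches. Let $K_\sigma$ be the nonempty compact set of those $x\in K$ that contain all consequences of $\Gamma_\sigma$. A formula lying in some member of $K_\sigma$ is consistent with $\Gamma_\sigma$. So by adding one formula we can shrink $K_\sigma$ into any open set that meets it.

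At level $k$, start each $\Gamma_\sigma$ from its predecessor, or from $\Gamma$ if $k=0$. By finitely many shrinkings, arrange that for all $n\le k$:
\begin{itemize}
\item[(a)] each $c_n(K_\sigma)$ has diameter at most $2^{-k}$;
\item[(b)] for distinct $\sigma,\tau$ of length $k$, the sets $c_n(K_\sigma)$ and $c_n(K_\tau)$ are disjoint, or one of them is a singleton.
\end{itemize}
For (b), if neither set is a singleton, pick distinct values in them and shrink into disjoint neighbourhoods. Both properties survive further shrinking. Record the finitely many values $a$ such that $c_n(K_\sigma)=\{a\}$ for some $n\le k$ and some $\sigma$ of length $k$.

Let $C$ be the set of all values ever recorded, and let $P_0=(C\cap P)\cup\I$. At the end of each level we also select one demand and add a witness for it to every $\Gamma_\sigma$ of that level, by Lemma~\ref{henkin}. Each level brings only finitely many new points into $P_0$. So by dovetailing we can select, at some level, every instance of (i) and (ii) for an interval with endpoints in $P_0$.

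For $b\in2^\omega$ let $f_n(b)$ be the unique point of $\bigcap_kc_n(K_{b|k})$. By (a), $f_n$ is continuous. By (b), any value it takes twice lies in $C$. We thus have a test, and we choose $b$ as in \eqref{avoid} and $x\in\bigcap_kK_{b|k}$. Then $x$ contains $\Gamma$ and satisfies (i) and (ii) for intervals with endpoints in $P_0$. Moreover $c_n(x)=f_n(b)\notin P\setminus P_0$ for all $n$.

\emph{Step 4: the other intervals.} Let $A=[s,t)$ with $s<t$ in $P$, let $N$ be one of the $N_{<q}$ and $N_{\le q}$, and fix a rational $r\in(s,t)$. If $t\notin P_0$, then $0<t<1$ and $t\ne c^+_{N,r}(x)$. So for all rationals $t'$ sufficiently close to $t$, we have $[r,t)\in N(x)$ if and only if $[r,t')\in N(x)$. The same argument applies to $s$.

By moving the endpoints outside $P_0$ slightly inwards or outwards, we obtain intervals $A'\subseteq A\subseteq A''$, where $A'$ and $A''$ have endpoints in $P_0$, and $N(x)$ contains all three or none. For $N=N_{<q}$, condition (i) for $A''$ implies (i) for $A$. For $N=N_{\le q}$, condition (ii) for $A'$ implies (ii) for $A$. Hence $x$ meets all demands, and $\Gamma$ is satisfiable by Lemma~\ref{realization}.

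\emph{Step 5: the other sorts.} The sort $M$ has a single demand, so Lemmas~\ref{henkin} and~\ref{realization} apply. By Lemma~\ref{weak}, every $\chi:Id$ is provably equivalent to a formula $[\nxt]\chi'$. If $\Gamma$ is consistent of sort $Id$, then $\{\chi'\mid\chi\in\Gamma\}$ is consistent, by the box rule and (A3). It is therefore satisfied by some $g\in TZ$, and $\zeta^{-1}(g)$ satisfies $\Gamma$.
\end{proof}

For the same space $M$, Theorem~\ref{criterion} shows that $D_0$ is incomplete for $\Dps(Id\times M)$.

\section{Rules with a bounded number of premises}

The Archimedean rules need only countably many premises, whatever the functor. In this section we ask whether the witness rule could be replaced by sequents with some larger uniform bound.

An uncountable cardinal $\theta$ is \emph{$\omega_1$-strongly compact} if every $\theta$-complete filter on any set extends to a countably complete ultrafilter. The notion is due to Bagaria and Magidor \cite{BM14}, and the existence of such a cardinal implies that of a measurable one. We use two known characterizations, stated in \cite[Theorem 1.7 and Corollary 3.2]{Usu20}.

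\begin{thmC}[\cite{BM14,Usu20}]\label{usuba}
For an uncountable cardinal $\theta$, the following are equivalent.
\begin{enumerate}
\item $\theta$ is $\omega_1$-strongly compact.
\item For every set $A$ with $|A|\ge\theta$, there is a countably complete ultrafilter on $\{s\subseteq A\mid|s|<\theta\}$ that contains $\{s\mid a\in s\}$ for each $a\in A$.
\item For every cardinal $\lambda$, each open cover of the power $\omega^\lambda$ of the discrete space $\omega$ has a subcover of size less than $\theta$.
\end{enumerate}
\end{thmC}

\begin{thm}\label{cardinal}
Fix an uncertainty functor $F$ and either set of indices. For an uncountable cardinal $\theta$, the following are equivalent.
\begin{enumerate}
\item $\theta$ is $\omega_1$-strongly compact.
\item For every $T$ with nonempty constants and every $FS\in\ing T$, each unsatisfiable set of sort $FS$ has an unsatisfiable subset of size less than $\theta$.
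\item Statement \emph{(2)} holds for the functors $T=FM$.
\end{enumerate}
\end{thm}
\begin{proof}
(1)$\Rightarrow$(2). Let $|\Gamma|\ge\theta$, and suppose that each $s\subseteq\Gamma$ with $|s|<\theta$ is satisfied by some $g_s\in FSZ$. Take an ultrafilter $\mathcal{U}$ as in Theorem~\ref{usuba}(2) for the set $\Gamma$. For each measurable $A$, it decides the countably many comparisons of $g_s(A)$ with rationals. By countable completeness, $g_s(A)$ has a constant value $g(A)$ on a set in $\mathcal{U}$.

On any finitely many sets, $g$ agrees with $\mathcal{U}$-almost every $g_s$. By Definition~\ref{functors} and Theorem~\ref{anger}, membership in $FSZ$ is defined by conditions that each involve finitely many values, so $g\in FSZ$. Each $\chi\in\Gamma$ also depends on finitely many values and holds at almost every $g_s$. So $g$ satisfies $\Gamma$.

(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). We verify Theorem~\ref{usuba}(3). It suffices to consider a cover of $\omega^\lambda$ by basic open sets $\{f\mid\sigma\subseteq f\}$, where $\sigma$ ranges over a family $\mathcal{R}$ of finite partial functions. Let $M=\{0,1\}^\lambda$, with the algebra generated by the sets $A_i=\{m\mid m(i)=1\}$, and put
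\[
\Gamma=\{\neg\Up{\le0}A_i\mid i<\lambda\}\cup\Big\{\neg\bigwedge_{i\in\operatorname{dom}\sigma}\band{\sigma(i)}A_i\ \Big|\ \sigma\in\mathcal{R}\Big\}.
\]
A point satisfying $\Gamma$ would satisfy $\band{f(i)}A_i$ for a unique $f(i)$, for each $i$, and this $f$ would not be covered. So $\Gamma$ is unsatisfiable, and it has an unsatisfiable subset $\Gamma_0$ with $|\Gamma_0|<\theta$.

For every $f\in\omega^\lambda$ there is $g\in FM$ with $g(A_i)=2^{-f(i)}$ for all $i$. If $F\ne\Dps$, take the product measure. If $F=\Dps$, take the supremum of $\delta_0$ and the functions $2^{-f(i)}\delta_{e_i}$, where $0$ is the zero sequence and $e_i$ has its only $1$ at $i$. This $g$ violates some formula of $\Gamma_0$, necessarily one associated with a $\sigma\subseteq f$. Hence the members of $\mathcal{R}$ used in $\Gamma_0$ give a subcover of size less than $\theta$.
\end{proof}

\begin{cor}
Suppose that there is no $\omega_1$-strongly compact cardinal, as is the case if there is no measurable cardinal. Then for every cardinal $\theta$ and every $F$ there is a nonempty space $M$ such that, for $T=FM$, the least $T$-deduction system containing all valid sequents with fewer than $\theta$ premises is incomplete.
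\end{cor}
\begin{proof}
By enlarging $\theta$, we may assume that it is regular and uncountable. By Lemma~\ref{bounded}, the system in question is contained in $\models^\theta$. By Theorem~\ref{cardinal}, for some $M$ there is an unsatisfiable set $\Gamma$ of sort $FM$ whose subsets of size less than $\theta$ are all satisfiable. Then $\Gamma\not\models^\theta\bot$, so $\Gamma$ is consistent in that system.
\end{proof}

\end{document}
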